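\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bQ}{\widehat{\mathcal Q}}
\newcommand{\bQu}{\widehat{\mathcal Q}_{\mathrm u}}
\newcommand{\base}{\mathfrak B}
\newcommand{\HA}{\mathcal H_A}
\newcommand{\HB}{\mathcal H_B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
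\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\WOPT}{\mathrm{WOPT}}
\newcommand{\WMEM}{\mathrm{WMEM}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}

\title{\Large\textbf{The cone of states over time has no semidefinite\\ representation beyond two qubits, yet weak membership\\ is in P at fixed output dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.4cm}

\begin{abstract}
The states over time (stotes) $(\rho\otimes\one)\star J_\cE$ with input dimension $d_A$ and output dimension $d_B$ generate a convex cone $\bQ$. By embedding separability into a large output system, Hoogsteder-Riera proved that membership in $\bQ$ is NP-hard and that $\bQ$ has no finite semidefinite representation in certain dimensions with $d_B\ge8$. That work asks whether hardness persists at constant output dimension. We show that the two obstructions have very different thresholds. First, neither $\bQ$ nor its dual has a finite semidefinite representation when $d_A,d_B\ge2$ and $d_A+d_B\ge5$. This includes dimensions $2\times3$ and $3\times2$, where separability has an exact semidefinite test. Second, if either dimension is fixed, then weak membership, weak optimization, and exact membership in the dual cone can be solved in deterministic polynomial time, with the accuracy given in binary. For unitary dynamics the classification is complete: the stotes of unitary channels on $\CC^d$, $d\ge2$, generate a semidefinitely representable cone if and only if $d=2$. For two qubits with arbitrary channels we describe the generators in closed form, but leave representability open.
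\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{States over time and the role of dimension}

A state $\rho$ and a channel $\cE\colon A\to B$ determine the \emph{state over time}, or stote,
\[
Q_{\rho,\cE}=(\rho\otimes\one)\star J_\cE,\qquad
X\star Y=\tfrac12(XY+YX),\qquad
J_\cE=\sum_{ij}\kb ij\otimes\cE(\kb ji).
\]
This operator records the correlations between input and output \cite{FJV15,FP22,LN24}. We write $\bQ=\bQ(d_A{:}d_B)$ for the convex cone of nonnegative combinations of stotes. Its dual $\bQ^*$ is the set of nonnegative costs in the transport theory of Hoogsteder-Riera, Calsamiglia and Winter \cite{HCW26}, who asked for a characterization of both cones. Recognizing a single stote is a different problem, treated in \cite{SP25}.

Hoogsteder-Riera \cite{Hoo26a} found two obstructions to a characterization. Membership in $\bQ$ is NP-hard, and $\bQ(d{:}dr)$ has no finite semidefinite representation if $d,r\ge2$ and $d+r>5$. Both follow from a face of $\bQ(d{:}dr)$ that is isomorphic to the separable cone of $\CC^d\otimes\CC^r$; the second also uses Fawzi's theorem \cite{Faw21}. The construction needs an output that holds a copy of the input and a further register, so the second result says nothing about $d_B\le7$. The first open problem of \cite{Hoo26a} asks how large the output has to be for hardness, and in particular whether a constant $d_B$ is enough.

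A subsequent paper \cite{Hoo26b} gives an exact semidefinite test for binary classical outputs, and convergent inner and outer hierarchies in general. Its inner hierarchy reaches accuracy $\eta$ with $O_{d_A}(\eta^{-(d_A-1)})$ blocks. This bound is exponential in $d_A$ even when the output is a qubit.

For separable states, an exact semidefinite test exists in dimensions $2\times2$ and $2\times3$ \cite{HHH96}, and in no larger dimension \cite{Faw21}. Here we determine the corresponding range for $\bQ$, up to the single case of two qubits. We also answer the question on constant $d_B$ for the weak problems and for the dual cone.

\subsection{Main results and proof outline}

Let $N=d_Ad_B$.
\begin{itemize}
\item \emph{No semidefinite representation beyond two qubits.} If $d_A,d_B\ge2$ and $d_A+d_B\ge5$, then neither $\bQ$ nor $\bQ^*$ is a spectrahedral shadow (Theorem~\ref{thm:main}).
\item \emph{Unitary dynamics.} The stotes of unitary qubit channels generate a spectrahedral shadow, whose dual is described by one $8\times8$ matrix inequality. For $d\ge3$, no spectrahedral shadow inside $\bQ(d{:}d)$ contains all stotes of unitary channels (Theorem~\ref{thm:unitary}).
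\item \emph{An algorithm.} Weak membership, weak optimization, and exact membership in $\bQ^*$ can be solved in time $N^{O(\min\{d_A^2,\,d_B^4\})}$ times a polynomial in the input length (Theorem~\ref{thm:algorithm}).
\item \emph{The threshold for hardness.} The weak problems are NP-hard under Turing reductions when $d_A=d_B^k$, for each fixed integer $k\ge1$. Under the exponential time hypothesis they are not NP-hard when $\min\{d_A,d_B\}=N^{o(1)}$ (Corollary~\ref{cor:threshold}).
\end{itemize}
For example, one can optimize in polynomial time over the cones $\bQ(d{:}2)$, although no semidefinite program describes any of them with $d\ge3$. We do not decide whether the full cone $\bQ(2{:}2)$ is a spectrahedral shadow. Our algorithm does not cover \emph{exact} membership in $\bQ$ itself.

\paragraph{Main ideas of the proof.}
Non-representability reduces to the dimension pairs $(2,3)$ and $(3,2)$. These need separate proofs, because input and output play different roles. In both cases we use Scheiderer's principle \cite{Sch18}: a semidefinite representation writes all valid inequalities as sums of squares from one finite-dimensional space of functions. We need a version in which the inequality varies while we magnify a neighbourhood of one stote (Proposition~\ref{prop:scaling}). It says that every limit so obtained is a sum of squares of polynomials.

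The work lies in finding witnesses whose limits violate this. For $(2,3)$ we start from the cost $2\one-S$ of \cite{HCW26,Hoo26a}, where $S$ is the swap, and add a third output level. We price leakage into that level so that its first-order cost has a very flat double well as a function of the input. The limit is a sextic of Choi--Lam type \cite{CL77}. For $(3,2)$ we work on the face where the output state is pure. There the limit is a polynomial that is small along a closed curve and, for a sum of squares, too large at the origin.

For the algorithm, we observe that a stote with pure input depends on only a $d_B$-dimensional subspace of the environment. The existence of a stote with negative cost then becomes a condition on $O(d_B^4)$ quadratic forms, however large $d_A$ is. Such conditions can be decided by the method of Barvinok \cite{Bar93} and Grigoriev--Pasechnik \cite{GP05}. Kamminga and Rudolph \cite{KR24} applied that method to pure-state marginal problems.

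\subsection{Definitions, notation, and basic identities}

Let $\base$ be the convex hull of the stotes. It is a compact base of $\bQ$, consists of operators of trace one, and is invariant under local unitaries \cite[Prop.~2.2]{Hoo26a}. The dual cone $\bQ^*$ consists of the Hermitian $K$ with $\Tr[KQ]\ge0$ on $\base$. Since $Q_{\rho,\cE}$ is linear in $\rho$, the stotes with pure input $P_\psi=\kb\psi\psi$ already generate $\base$. Inner products are conjugate-linear in the first argument, and $\ev X=\ip\psi{X\psi}$ when $\psi$ is clear. An unsubscripted norm of an operator is the operator norm.

For an isometry $V\colon\HA\to\HB\otimes\mathcal H_E$, let $Q_{\psi,V}$ be the stote of $P_\psi$ and the channel $\Tr_E[V\cdot V^\dagger]$. We have $\Tr[(X\otimes Y)J_\cE]=\Tr[Y\cE(X)]$. Hence, for any decomposition $K=\sum_\mu X_\mu\otimes Y_\mu$ of a Hermitian operator,
\begin{equation}\label{eq:pairing}
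\Tr[KQ_{\psi,V}]=\re\sum_\mu\ip{\psi}{X_\mu V^\dagger(Y_\mu\otimes\one_E)V\psi}.
\end{equation}

A \emph{spectrahedral shadow} is an affine image of the solution set of a linear matrix inequality. Affine sections and affine images of spectrahedral shadows are spectrahedral shadows. A closed convex cone is one if and only if its dual is \cite{BPT13}.

We use the weak problems of \cite{GLS88} in the form of \cite[\S2]{Hoo26a}. In $\WOPT$, the task is to approximate $\max_{Q\in\base}\Tr[KQ]$ within $\varepsilon$. In $\WMEM$, one is given a Hermitian operator of trace one. One must correctly assert either that it is within Hilbert--Schmidt distance $\varepsilon$ of $\base$, or that its $\varepsilon$-ball in the trace-one hyperplane is not contained in $\base$. All matrix entries and $\varepsilon$ are rational and listed in binary.

\section{Cone geometry}\label{sec:geometry}

The first lemma compares different dimensions. The second is the basis of the algorithm.

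\begin{lemma}[change of dimension]\label{lem:dimension}
Let $\HA\subseteq\mathcal H_{A'}$ and $\HB\subseteq\mathcal H_{B'}$, and let $\Pi$ project onto $\HA$. Let $\cF\colon B'\to B$ be a channel that fixes all operators on $\HB$. Denote the bases of the smaller and larger cones by $\base$ and $\base'$.
\begin{itemize}
\item[(i)] The linear map $Q\mapsto(\id\otimes\cF)\bigl((\Pi\otimes\one)Q(\Pi\otimes\one)\bigr)$ sends the face of $\base'$ on which $\Tr[((\one-\Pi)\otimes\one)Q]=0$ onto $\base$.
\item[(ii)] Let $K=\sum_\mu X_\mu\otimes Y_\mu$ on $AB$ have Hermitian factors. Let $R\ge\sum_\mu\norm{X_\mu}\norm{Y_\mu}$ and $\Lambda>0$, and put
\[
K'=\sum_\mu X_\mu\otimes\cF^*(Y_\mu)+\Lambda(\one-\Pi)\otimes\one,
\]
with $X_\mu$ extended by zero. The minima $\lambda$ of $\Tr[KQ]$ on $\base$ and $\lambda'$ of $\Tr[K'Q]$ on $\base'$ satisfy $\lambda-R^2/\Lambda\le\lambda'\le\lambda$.
\end{itemize}
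\end{lemma}

\begin{proof}
(i) The face is the convex hull of the stotes $Q_{P_\psi,\cE}$ with $\psi\in\HA$. The map replaces $\cE$ by the restriction of $\cF\circ\cE$ to $A$, and every channel $A\to B$ arises in this way.

(ii) The upper bound follows from (i). For the lower bound, take $Q_{\psi,V}\in\base'$ and put $s=\norm{(\one-\Pi)\psi}$. The operator $T=\sum_\mu X_\mu V^\dagger(\cF^*(Y_\mu)\otimes\one)V$ satisfies $\Pi T=T$ and $\norm T\le R$. By \eqref{eq:pairing} and (i), $\re\ip{\Pi\psi}{T\Pi\psi}\ge(1-s^2)\lambda$. Since $\lambda\le R$,
\[
\Tr[K'Q_{\psi,V}]\ge\Lambda s^2+(1-s^2)\lambda-Rs\ge\lambda+\Lambda s^2-2Rs\ge\lambda-R^2/\Lambda.\qedhere
\]
\end{proof}

\begin{lemma}[compression of the environment]\label{lem:compression}
Let $K=\sum_\mu X_\mu\otimes Y_\mu$ have Hermitian factors. The values of $\Tr[KQ]$ on pure-input stotes are exactly the numbers
\begin{equation}\label{eq:compressed}
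\re\sum_\mu\ip{CX_\mu\psi}{(Y_\mu\otimes\one)C\psi},
\end{equation}
where $C\colon\HA\to\HB\otimes\CC^{d_B}$ is a contraction and $\norm\psi=\norm{C\psi}=1$.
\end{lemma}

\begin{proof}
The vector $V\psi$ has Schmidt rank at most $d_B$. After enlarging the environment if necessary, it lies in $\HB\otimes E_0$ with $\dim E_0=d_B$. So do all vectors $(Y_\mu\otimes\one)V\psi$. Thus \eqref{eq:pairing} equals \eqref{eq:compressed} when $C$ is $V$ followed by the projection onto $\HB\otimes E_0$.

Conversely, given $C$ and $\psi$, define an isometry into $\HB\otimes(\CC^{d_B}\oplus\HA)$ by
\[
V\phi=C\phi\oplus\bigl(\ket0\otimes(\one-C^\dagger C)^{1/2}\phi\bigr).
\]
Then $V\psi=C\psi$ because $\norm{C\psi}=1$, and \eqref{eq:pairing} again equals \eqref{eq:compressed}.
\end{proof}

\section{Scaling limits and two families of witnesses}\label{sec:witnesses}

\subsection{A necessary condition for representability}

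Let $\cC\subseteq\base$ be convex. A \emph{homogeneous family} in $\cC$ is a polynomial map $q\colon M\to\cC$ on a compact real algebraic manifold $M$, with the following symmetry. A group acts linearly and transitively on $M$, and for each group element $g$ there is a unitary $U_g$ such that
\[
q(gm)=U_g\,q(m)\,U_g^\dagger\quad\text{and}\quad U_g\,\cC\,U_g^\dagger=\cC .
\]
The next proposition is a variant of the criteria of Scheiderer \cite{Sch18} and Fawzi \cite{Faw21}. Its first step is the factorization argument of \cite{GPT13}.

\begin{proposition}[scaling limits are sums of squares]\label{prop:scaling}
Let $q\colon M\to\cC$ be a homogeneous family. Let $\Gamma$ be a real-analytic map from a neighbourhood of $0\in\RR\times\RR^k$ to $M$. For all small $t>0$, let $K_t$ be Hermitian with $\Tr[K_tQ]\ge0$ on $\cC$, and suppose that
\[
f(x)=\lim_{t\downarrow0}\Tr\bigl[K_t\,q(\Gamma(t,tx))\bigr]
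\]
exists and is finite for every $x\in\RR^k$. If some spectrahedral shadow $\cS$ satisfies $q(M)\subseteq\cS\subseteq\cC$, then $f$ is a sum of squares of real polynomials.
\end{proposition}

\begin{proof}
\emph{Step 1: one space of functions for all witnesses.}
Since $\cS$ is bounded, it has the form $\pi(\{\Theta\in\mathcal L:\Theta\succeq0\})$, with $\mathcal L$ an affine space of real symmetric matrices and $\pi$ affine. By passing to a face of the positive semidefinite cone, we may assume that $\mathcal L$ contains a positive definite matrix. Let $K$ be nonnegative on $\cC$. Semidefinite duality gives $\Lambda_K\succeq0$ and $c_K\ge0$ with $\Tr[K\pi(\Theta)]=c_K+\Tr[\Lambda_K\Theta]$ on $\mathcal L$.

Let $\Theta(m)$ be the feasible preimage of $q(m)$ with least Hilbert--Schmidt norm. Then
\[
\Tr[Kq(m)]=c_K+\bigl\lVert\Lambda_K^{1/2}\Theta(m)^{1/2}\bigr\rVert_{\mathrm{HS}}^2 .
\]
Let $u_1,\dots,u_n$ be the constant function $1$ and the entries of $\Theta(m)^{1/2}$. For every $K$ that is nonnegative on $\cC$, the function $\Tr[Kq(\cdot)]$ is thus a sum of squares of real linear combinations of the $u_j$.

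The $u_j$ are semialgebraic, so they are analytic on a nonempty open subset of $M$ \cite{BCR98}. Choose $g$ so that $g\Gamma(0)$ lies in this subset. We have $\Tr[Kq(m)]=\Tr[U_gKU_g^\dagger\,q(gm)]$, and $U_gKU_g^\dagger$ is also nonnegative on $\cC$. We may therefore replace $u_j(m)$ by $u_j(gm)$ and assume that the $u_j$ are analytic near $\Gamma(0)$.

\emph{Step 2: a basis with a polynomial limit.}
For some $c>0$ we can expand
\[
u_j(\Gamma(t,tx))=\sum_\alpha a_{j\alpha}(t)\,x^\alpha
\qquad(|t|<c,\ \norm{tx}<c),
\]
where $a_{j\alpha}$ is analytic and divisible by $t^{|\alpha|}$. In particular, the coefficient of each power of $t$ is a polynomial in $x$.

Let $\ell$ be the rank of the matrix $(a_{j\alpha})$ over the field of meromorphic functions of $t$. Among its nonzero $\ell\times\ell$ minors, choose one with the least order of vanishing at $t=0$. Say that it is the determinant of the submatrix $a(t)$ with rows $1,\dots,\ell$ and columns $\alpha_1,\dots,\alpha_\ell$. Put
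\[
v(t,x)=a(t)^{-1}\bigl(u_j(\Gamma(t,tx))\bigr)_{j=1}^{\ell}.
\]
By Cramer's rule and the choice of the minor, no coefficient of a monomial $x^\alpha$ in $v$ has a pole at $t=0$. Hence $v$ extends analytically to $t=0$, and the $v_i(0,\cdot)$ are polynomials. They are linearly independent, because the coefficient of $x^{\alpha_j}$ in $v_i$ is $\delta_{ij}$.

\emph{Step 3: the limit.}
For small $t>0$, each $u_j(\Gamma(t,tx))$ is a real linear combination of the $v_i(t,x)$, with coefficients independent of $x$. Step 1 therefore gives matrices $G_t\succeq0$ with
\[
\Tr\bigl[K_t\,q(\Gamma(t,tx))\bigr]=v(t,x)^TG_t\,v(t,x)\qquad(\norm{tx}<c).
\]
Choose $x_1,\dots,x_\ell$ so that the vectors $v(0,x_i)$ form a basis of $\RR^\ell$. At these points the left side stays bounded as $t\downarrow0$. Since $G_t\succeq0$, the matrices $G_t$ stay bounded too. Any limit point $G\succeq0$ satisfies $f(x)=v(0,x)^TG\,v(0,x)$.
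\end{proof}

\subsection{Qubit input and qutrit output}

Let $\HA=\CC^2$ and $\HB=\CC^2\oplus\CC\ket2$. Let $W_0=2\one-S$ on $\CC^2\otimes\CC^2$, extended by zero to $\HA\otimes\HB$. For $0<\delta\le\frac1{10}$, define
\[
X_\delta=2(1+\delta)\kb11,\qquad
W_\delta=W_0+\bigl(\tfrac12\one+X_\delta\bigr)\otimes\kb22+16\delta^3X_\delta\otimes\one .
\]

\begin{lemma}[$W_\delta$ is a witness]\label{lem:witness23}
$W_\delta\in\bQ(2{:}3)^*$.
\end{lemma}

\begin{proof}
Consider $Q_{\psi,V}$. Complete $\psi$ to an orthonormal basis $\psi,\psi^\perp$, and put $\xi=V\psi$ and $\chi=V\psi^\perp$. We omit identity operators on the environment. Set
\[
p=\ev{X_\delta}\ge0,\qquad b=\ip\psi{X_\delta\psi^\perp},\qquad \tau=\ip\xi{\kb22\,\xi},
\]
so that $|b|^2=p(2+2\delta-p)$. Expand $W_\delta$ in the basis $\psi,\psi^\perp$ of $\HA$. Since $\chi\perp\xi$, equation \eqref{eq:pairing} gives
\begin{equation}\label{eq:value23}
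\Tr[W_\delta Q_{\psi,V}]=16\delta^3p+\ip\xi{L\xi}+\re\ip\chi{D\xi},
\end{equation}
where
\[
L=P_\psi+2P_{\psi^\perp}+(\tfrac12+p)\kb22,\qquad D=-\kb{\psi^\perp}{\psi}+b\,\kb22 .
\]
We have $D^\dagger D=P_\psi+|b|^2\kb22$. Therefore
\begin{equation}\label{eq:twobounds}
\ip\xi{L\xi}\ge1-\tfrac12\tau+\tau p,\qquad
\norm{D\xi}\le R:=\sqrt{1-\tau+\tau|b|^2}.
\end{equation}
Substituting into \eqref{eq:value23} and completing the square in $R$ gives
\begin{equation}\label{eq:lower23}
\Tr[W_\delta Q_{\psi,V}]\ \ge\ 16\delta^3p+\tfrac12(1-R)^2+\tfrac12\tau p\,(p-2\delta).
\end{equation}
If $p\ge2\delta$, all three terms are nonnegative. If $p<2\delta$, then $|b|^2\le4\delta(1+\delta)\le\frac12$, so $R\le1-\tau/4$. The right side of \eqref{eq:lower23} is then at least
\[
16\delta^3p+\frac{\tau^2}{32}-\delta p\tau\ \ge\ 16\delta^3p-8\delta^2p^2\ \ge\ 0.\qedhere
\]
\end{proof}

\begin{proposition}[the case $(2,3)$]\label{prop:23}
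No spectrahedral shadow inside the base of $\bQ(2{:}3)$ contains $Q_{\psi,V}$ for all unit vectors $\psi\in\CC^2$ and all isometries $V\colon\CC^2\to\CC^3$.
\end{proposition}

\begin{proof}
The group $U(2)\times U(3)$ acts transitively on the pairs $(\psi,V)$ by $(\psi,V)\mapsto(U\psi,U'VU^\dagger)$. By \eqref{eq:pairing}, this conjugates $Q_{\psi,V}$ by $U\otimes U'$. So these stotes form a homogeneous family in $\base$.

Keep the notation of Lemma~\ref{lem:witness23}. For $(x,y)\in\RR^2$ and small $t$, take $\delta=t^2$ and
\begin{align*}
\psi&=\sqrt{1-t^2x^2}\,\ket0+tx\ket1, &
\psi^\perp&=-tx\ket0+\sqrt{1-t^2x^2}\,\ket1,\\
\xi&=\sqrt{1-t^4y^2}\,\psi+t^2y\ket2, &
\chi&=-\frac{(\one-P_\xi)D\xi}{\norm{(\one-P_\xi)D\xi}} .
\end{align*}
Let $V=\kb\xi\psi+\kb\chi{\psi^\perp}$. The pair $(\psi,V)$ is an analytic function of $(t,tx,ty)$ near the origin, where the denominator of $\chi$ equals $1$.

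For this $\xi$, both bounds in \eqref{eq:twobounds} are equalities. Moreover $p=2(1+t^2)t^2x^2$, $\tau=t^4y^2$ and $\ip\xi{D\xi}=\tau b$. For fixed $(x,y)$ it follows that
\[
\re\ip\chi{D\xi}=-\sqrt{R^2-\tau^2|b|^2}=-R+O(t^{10}),\qquad 1-R=\tfrac12t^4y^2+O(t^6).
\]
Thus \eqref{eq:lower23} is an equality up to $O(t^{10})$, and
\[
\lim_{t\downarrow0}\ t^{-8}\Tr[W_{t^2}Q_{\psi,V}]=f(x,y):=32x^2+\tfrac18y^4+2x^4y^2-2x^2y^2 .
\]

Suppose that $f=\sum_ih_i^2$. The exponents occurring in $h_i$ lie in half the Newton polygon of $f$ \cite{Rez78}, which is the triangle with vertices $(1,0)$, $(2,1)$, $(0,2)$. So each $h_i$ is a combination of $x$, $x^2y$, $y^2$ and $xy$. The only product of two of these monomials that equals $x^2y^2$ is $(xy)^2$. The coefficient of $x^2y^2$ in $f$ would therefore be nonnegative, but it is $-2$. Proposition~\ref{prop:scaling} with $K_t=t^{-8}W_{t^2}$ completes the proof.
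\end{proof}

\subsection{Qutrit input and qubit output}

Now let $\HA=\CC^3$ and $\HB=\CC^2$. Consider the face
\[
\cC=\{Q\in\base:\Tr[(\one\otimes\kb11)Q]=0\}.
\]
It is the convex hull of the stotes $Q_{\psi,V}$ with $V\psi=\ket0\otimes\eta$ for some unit vector $\eta$. For such a stote, $\chi=V^\dagger(\ket1\otimes\eta)$ satisfies $\chi\perp\psi$ and $\norm\chi\le1$. By \eqref{eq:pairing}, the stote equals
\[
q(\psi,\chi)=P_\psi\otimes\kb00+\tfrac12\bigl(\kb\chi\psi\otimes\kb01+\kb\psi\chi\otimes\kb10\bigr).
\]
Every orthonormal pair $(\psi,\chi)$ occurs: send $\psi$, $\chi$ and a third orthonormal vector to $\ket0\otimes\eta$, $\ket1\otimes\eta$ and $\ket0\otimes\eta^\perp$. Under the action of $U(3)$, the orthonormal pairs give a homogeneous family in $\cC$.

For a $3\times3$ matrix $D$, let
\[
K_D=(\one+D^\dagger D)\otimes\one-2\bigl(D\otimes\kb01+D^\dagger\otimes\kb10\bigr).
\]
Then $\Tr[K_D\,q(\psi,\chi)]=1+\norm{D\psi}^2-2\re\ip\chi{D\psi}$. The minimum over $\chi$ is
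\begin{equation}\label{eq:phi}
\varphi(\psi)=|\ev D|^2+\Bigl(\sqrt{\norm{D\psi}^2-|\ev D|^2}-1\Bigr)^2 .
\end{equation}
It is attained at the normalization of $(\one-P_\psi)D\psi$ whenever that vector is nonzero.

For small $t>0$, put $\epsilon=t^7$, $\kappa=500^2$, and
\begin{gather*}
Z=\diag(-1,1,1),\qquad \ket{l}=\ket1-(1-2t^2)\ket0,\qquad E=\kb2l+t^2\kb12,\\
D=Z+\epsilon E,\qquad G=2t^{-4}\kb ll-\tfrac{49}{50}\one,\qquad
K_t=\frac{\kappa}{\epsilon^2t^6}K_D+G\otimes\one .
\end{gather*}

We record two formulas. Write $e=\ev E$. Since $Z^2=\one$ and $ZE=E$, we have $\norm{D\psi}^2=1+2\epsilon\re e+O(\epsilon^2)$. Also $\ev D=\ev Z+\epsilon e$. For unit vectors with $\ev Z=O(\epsilon)$, equation \eqref{eq:phi} therefore gives, uniformly in $\psi$ and $t$,
\begin{equation}\label{eq:expansion}
\varphi(\psi)=(\ev Z+\epsilon\re e)^2+\epsilon^2|e|^2+O(\epsilon^3).
\end{equation}
Next, a unit vector with $\ev Z=0$ is, up to a phase, $\psi=(1,u_1,u_2)/\sqrt2$ with $|u_1|^2+|u_2|^2=1$. Define $z$ by $u_1=1-2t^2+t^2z$. Then
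\begin{equation}\label{eq:onsphere}
e=\tfrac12t^2(\bar u_2z+\bar u_1u_2),\qquad \ev G=|z|^2-\tfrac{49}{50}.
\end{equation}

\begin{lemma}[$K_t$ is a witness on the face]\label{lem:witness32}
For all sufficiently small $t>0$, $\Tr[K_tQ]\ge0$ on $\cC$.
\end{lemma}

\begin{proof}
Put $\Psi(\psi)=\kappa t^{-6}|e|^2+\ev G$. We first show that $\Psi\ge\frac1{100}$ when $\ev Z=0$. If $|z|^2\ge0.99$, this follows at once from \eqref{eq:onsphere}. Otherwise $|z|\le0.995$. Then $1-3t^2\le|u_1|\le1-t^2$, and so $|u_2|\ge t$. For small $t$,
\[
|e|\ge\tfrac12t^2|u_2|\bigl(|u_1|-|z|\bigr)\ge\tfrac12t^3(0.005-3t^2)\ge t^3/500 .
\]
Hence $\Psi\ge1-\frac{49}{50}$ in this case.

Now suppose that $\kappa\epsilon^{-2}t^{-6}\varphi(\psi)+\ev G<0$ for some unit vector $\psi$. Since $G\succeq-\one$, we have $\varphi(\psi)\le\epsilon^2$. Thus $|\ev D|\le\epsilon$ and $\ev Z=O(\epsilon)$. It follows that $\psi$ is within distance $O(\epsilon)$ of a unit vector $\psi'$ with $\ip{\psi'}{Z\psi'}=0$. The function $\Psi$ has Lipschitz constant $O(t^{-6})$ on the unit sphere. By \eqref{eq:expansion},
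\[
\kappa\epsilon^{-2}t^{-6}\varphi(\psi)+\ev G\ \ge\ \Psi(\psi')-O(\epsilon t^{-6})\ \ge\ \tfrac1{100}-O(t).
\]
This is a contradiction for small $t$.
\end{proof}

\begin{proposition}[the case $(3,2)$]\label{prop:32}
The face $\cC$ is not a spectrahedral shadow.
\end{proposition}

\begin{proof}
For $(w,y)\in\CC\times\RR\cong\RR^3$, take $\psi=(1,u_1,u_2)/\sqrt2$ with
\[
u_1=\exp(it^2y)\sqrt{1-2t^2|w|^2},\qquad u_2=\sqrt2\,tw,
\]
and let $\chi$ be the normalization of $(\one-P_\psi)D\psi$. The pair $(\psi,\chi)$ is analytic in $(t,tw,ty)$ near the origin, where $(\one-P_\psi)D\psi=Z\psi$ is a unit vector. As $t\downarrow0$,
\[
z\to\zeta:=2-|w|^2+iy,\qquad \sqrt2\,t^{-3}e\to g:=\bar w\zeta+w .
\]
Equations \eqref{eq:expansion} and \eqref{eq:onsphere} give
\[
\lim_{t\downarrow0}\Tr[K_t\,q(\psi,\chi)]=f(w,y):=\tfrac\kappa2\bigl(|g|^2+(\re g)^2\bigr)+|\zeta|^2-\tfrac{49}{50}.
\]
By Proposition~\ref{prop:scaling} and Lemma~\ref{lem:witness32}, it remains to show that $f$ is not a sum of squares. We use a linear relation among point evaluations, as in Hilbert's method (see \cite{Ble12}).

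Give $\re w$ and $\im w$ weight $1$, and give $y$ weight $2$. Then $f$ has weighted degree $6$. If $f=\sum_ih_i^2$, each $h_i$ has weighted degree at most $3$, because the leading parts of squares cannot cancel. Consider the closed curve
\[
\gamma(\theta)=\bigl(\sqrt{2+\cos2\theta}\,\exp(i\theta),\ -\sin2\theta\bigr),\qquad 0\le\theta\le2\pi .
\]
On it $\zeta=-\exp(2i\theta)$ and $g=0$, so $f=\frac1{50}$.

Every polynomial $h$ of weighted degree at most $3$ satisfies
\begin{equation}\label{eq:relation}
h(0,0)=\frac1{2\pi}\int_0^{2\pi}h(\gamma(\theta))\,\bigl(1-4\cos2\theta+14\cos4\theta\bigr)\,d\theta .
\end{equation}
Indeed, monomials of odd degree in $\re w,\im w$ change sign under $\theta\mapsto\theta+\pi$, so both sides vanish for them. The other monomials span the same space as $1$, $y$, $\im(w^2)$, $|w|^2$ and $\re(w^2)$. The case $h=1$ is clear. On the curve, $y$ and $\im(w^2)$ are odd in $\theta$. Finally,
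\[
|w|^2=2+\cos2\theta,\qquad \re(w^2)=\tfrac12+2\cos2\theta+\tfrac12\cos4\theta,
\]
which give the values $2-2=0$ and $\frac12-4+\frac72=0$.

The weight in \eqref{eq:relation} has mean square $1+8+98=107$. Apply Cauchy--Schwarz to each $h_i$ and sum over $i$. This yields $f(0,0)\le\frac{107}{50}$. But $f(0,0)=4-\frac{49}{50}=\frac{151}{50}$.
\end{proof}

\section{Semidefinite representability and complexity}\label{sec:consequences}

\begin{theorem}[no representation beyond two qubits]\label{thm:main}
If $d_A,d_B\ge2$ and $d_A+d_B\ge5$, then neither $\bQ(d_A{:}d_B)$ nor its dual is a spectrahedral shadow.
\end{theorem}

\begin{proof}
Suppose that one of the two cones is a spectrahedral shadow. Then both are, and so is $\base$. By Lemma~\ref{lem:dimension}(i), the same holds for the base in all smaller dimensions. If $d_B\ge3$, this contradicts Proposition~\ref{prop:23}. Otherwise $d_A\ge3$, and it contradicts Proposition~\ref{prop:32}, because $\cC$ is an affine section of the base of $\bQ(3{:}2)$.
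\end{proof}

In these dimensions, no finite level of a semidefinite hierarchy equals $\bQ$. This applies in particular to the hierarchies of \cite{Hoo26b}.

Let $\bQu(d)\subseteq\bQ(d{:}d)$ be the cone generated by the stotes of unitary channels. It has a compact base, so it is closed. For $d=2$ it contains the stotes of all unital channels, since these are mixtures of unitary channels. Write a Hermitian two-qubit operator in terms of Pauli matrices as
\begin{equation}\label{eq:pauli}
K=k\one+(\alpha\cdot\sigma)\otimes\one+\one\otimes(\beta\cdot\sigma)+\sum_{ij}C_{ij}\,\sigma_i\otimes\sigma_j .
\end{equation}
Identify $\RR^4$ with the quaternions and $\RR^3$ with the imaginary quaternions. For a unit quaternion $x$, let $R_x\in SO(3)$ be the rotation $v\mapsto xv\bar x$. Its entries are quadratic forms in $x$. Define real $4\times4$ matrices $H_K=H_K^T$ and $F_K$, both linear in $K$, by
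\[
x^TH_Kx=k+\Tr[C^TR_x],\qquad F_Kx=\alpha x+x\beta\qquad(\norm x=1).
\]

\begin{theorem}[unitary dynamics]\label{thm:unitary}
\leavevmode
\begin{itemize}
\item[(i)] $K\in\bQu(2)^*$ if and only if there is $s\in\RR$ with
\begin{equation}\label{eq:lmi}
\begin{pmatrix}2H_K-s\one&F_K^T\\F_K&s\one\end{pmatrix}\succeq0 .
\end{equation}
\item[(ii)] If $d\ge3$, no spectrahedral shadow $\cS$ satisfies $\bQu(d)\subseteq\cS\subseteq\bQ(d{:}d)$.
\end{itemize}
Hence, for $d\ge2$, the cone $\bQu(d)$ is a spectrahedral shadow if and only if $d=2$.
\end{theorem}

\begin{proof}
(i) Let the input have Bloch vector $a$, and let the channel rotate Bloch vectors by $R_x^T$. Since $\rho\star\sigma_i=\frac12(a_i\one+\sigma_i)$,
\[
\Tr[KQ]=k+\Tr[C^TR_x]+a\cdot(\alpha+R_x\beta).
\]
Also $\norm{\alpha+R_x\beta}=\norm{F_Kx}$. Minimizing over $a$ shows that $K\in\bQu(2)^*$ if and only if
\begin{equation}\label{eq:quaternion}
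x^TH_Kx\ge\norm{F_Kx}\quad\text{for all unit vectors }x\in\RR^4 .
\end{equation}
Testing \eqref{eq:lmi} on $(x,-y)$ for unit vectors $x,y$ gives \eqref{eq:quaternion}.

Conversely, assume \eqref{eq:quaternion}. If $F_K=0$, take $s=0$. Otherwise we use Brickman's theorem \cite{Bri61}: the image of the unit sphere of $\RR^n$, $n\ge3$, under two real quadratic forms is convex. Thus
\[
\mathcal N=\{(x^TH_Kx,\ \norm{F_Kx}^2):\norm x=1\}
\]
is compact and convex. Let $(h_0,\nu_0)$ minimize $h-\sqrt\nu$ over $(h,\nu)\in\mathcal N$. Then $\nu_0>0$, since otherwise a short step towards a point with $\nu>0$ would lower the value. Put $s=\sqrt{\nu_0}$, so that $h_0\ge s$. First-order optimality gives
\[
h-\frac{\nu}{2s}\ \ge\ h_0-\frac s2\ \ge\ \frac s2\qquad\text{on }\mathcal N .
\]
Hence $2H_K-s\one-F_K^TF_K/s\succeq0$. This matrix is the Schur complement in \eqref{eq:lmi}.

(ii) Take the trace-one slice of $\cS$ and apply the section and the linear map of Lemma~\ref{lem:dimension}(i), with smaller dimensions $(2,3)$. The result is a spectrahedral shadow inside the base of $\bQ(2{:}3)$. Every isometry $V\colon\CC^2\to\CC^3\subseteq\CC^d$ extends to a unitary on $\CC^d$, so this shadow contains every $Q_{\psi,V}$. This contradicts Proposition~\ref{prop:23}.
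\end{proof}

We turn to the algorithm. It uses the following consequence of \cite[Thm.~1.2]{GP05}. Let $\Phi\colon\RR^n\to\RR^k$ be a polynomial map of degree at most two, and let $P$ be a polynomial of degree at most $r\ge2$ in $k$ variables. Suppose that both have rational coefficients, of total bit length $L$. Then one can decide whether $P\circ\Phi$ has a real zero in deterministic time $(rn)^{O(k)}\operatorname{poly}(L)$.

\begin{theorem}[polynomial time when one dimension is fixed]\label{thm:algorithm}
Exact membership in $\bQ^*$, and the problems $\WOPT$ and $\WMEM$ for $\bQ$, can be solved deterministically in time
\[
N^{O(\min\{d_A^2,\ d_B^4\})}\operatorname{poly}(L),
\]
where $L$ is the binary length of the input, including the accuracy.
\end{theorem}

\begin{proof}
Fix a rational basis $Y_1,\dots,Y_{d_B^2}$ of the Hermitian operators on $\HB$, formed from matrix units. Write the input as $K=\sum_\mu X_\mu\otimes Y_\mu$, with $X_\mu$ rational and Hermitian. Complex quantities below are split into real and imaginary parts.

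\emph{Small output.} Take as unknowns $\psi\in\CC^{d_A}$, a $d_B^2\times d_A$ matrix $C$, a $d_B^2\times d_B^2$ matrix $C'$, and $s\in\RR$. Let $\Phi$ have the components
\[
\norm\psi^2,\qquad \xi=C\psi,\qquad \eta_\mu=CX_\mu\psi\ \ (1\le\mu\le d_B^2),\qquad CC^\dagger+C'C'^\dagger,\qquad s^2 .
\]
These are $O(d_B^4)$ real quadratic forms in $N^{O(1)}$ variables. By Lemma~\ref{lem:compression}, $K\notin\bQ^*$ if and only if the following system has a solution:
\[
\norm\psi^2=1,\qquad \norm\xi^2=1,\qquad CC^\dagger+C'C'^\dagger=\one,\qquad
s^2\,\re\sum_\mu\ip{\eta_\mu}{(Y_\mu\otimes\one)\xi}=-1 .
\]
The third equation says that $C$ is a contraction, and the fourth says that \eqref{eq:compressed} is negative. Each equation has degree at most three in the components of $\Phi$. The sum of the squared residuals is therefore $P\circ\Phi$ with $\deg P\le6$. So solvability is decided in time $N^{O(d_B^4)}\operatorname{poly}(L)$.

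\emph{Small input.} Every channel has a Stinespring isometry with an environment of dimension $N$. Take as unknowns $\psi$, $s$ and a matrix $V\colon\HA\to\HB\otimes\CC^N$. Let $\Phi$ have the $O(d_A^2)$ real components
\[
\psi,\qquad V^\dagger V,\qquad T=\sum_\mu X_\mu V^\dagger(Y_\mu\otimes\one)V,\qquad s^2 .
\]
By \eqref{eq:pairing}, $K\notin\bQ^*$ if and only if the equations $\norm\psi^2=1$, $V^\dagger V=\one$ and $s^2\re\ip\psi{T\psi}=-1$ have a common solution. As before, this is decided in time $N^{O(d_A^2)}\operatorname{poly}(L)$.

\emph{Weak problems.} For rational $\lambda$, the inequality $\max_{Q\in\base}\Tr[KQ]\le\lambda$ is equivalent to $\lambda\one-K\in\bQ^*$. We can thus test the validity of any rational inequality on $\base$. Within the trace-one hyperplane, $\base$ contains the Hilbert--Schmidt ball of radius $1/N$ about $\one/N$, and its elements have Hilbert--Schmidt norm at most $d_A$ \cite[Prop.~2.4]{Hoo26a}. Bisection on $\lambda$ therefore solves $\WOPT$. For a convex body with these bounds, weak membership reduces to validity in oracle-polynomial time \cite[Ch.~4]{GLS88}. This solves $\WMEM$.
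\end{proof}

\begin{corollary}[the threshold for hardness]\label{cor:threshold}
Consider $\WOPT$ and $\WMEM$ for $\bQ$, under polynomial-time Turing reductions.
\begin{itemize}
\item[(i)] For each fixed integer $k\ge1$, both problems are NP-hard on the instances with $d_A=d_B^k$.
\item[(ii)] On a family of dimension pairs with $\min\{d_A,d_B\}=N^{o(1)}$, neither problem is NP-hard, unless the exponential time hypothesis fails.
\end{itemize}
\end{corollary}

\begin{proof}
(i) $\WOPT$ is NP-hard in dimensions $(d,dr)$ \cite[Cor.~4.4]{Hoo26a}. Enlarge the input dimension to $(dr)^k$ and apply Lemma~\ref{lem:dimension}(ii) to $-K$, with $\cF=\id$, a rational bound $R>0$, and $\Lambda=2R^2/\varepsilon$. The new instance has polynomial size, and its optimum differs from the old one by at most $\varepsilon/2$. So $\WOPT$ is NP-hard when $d_A=d_B^k$. By the ball bounds above, it reduces to $\WMEM$ in the same dimensions \cite[Ch.~4]{GLS88}.

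(ii) Since $N\le L$, Theorem~\ref{thm:algorithm} gives running time $\exp(L^{o(1)})$ on the family. NP-hardness would then give an algorithm for 3-SAT with $n$ variables in time $\exp(n^{o(1)})$.
\end{proof}

\section{Open problems}

(1)~\emph{Two qubits.} Is $\bQ(2{:}2)$ a spectrahedral shadow? This is the only pair with $d_A,d_B\ge2$ that Theorem~\ref{thm:main} does not cover. By Theorem~\ref{thm:unitary}, any obstruction has to involve non-unital channels. Appendix~\ref{app:qubit} gives the generators explicitly.

(2)~\emph{Exact membership.} What is the complexity of exact membership in $\bQ(d{:}2)$? Theorem~\ref{thm:algorithm} reaches exponentially small error in polynomial time, but it does not decide boundary points.

(3)~\emph{The exponent.} Can the weak problems be solved in time $c(d_B)\operatorname{poly}(L)$, for some function $c$ and a polynomial that does not depend on $d_B$?

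\appendix
\section{The generators of the two-qubit cone}\label{app:qubit}

Describe a two-qubit operator $Q$ of trace one by $a_i=\Tr[(\sigma_i\otimes\one)Q]$, $b_j=\Tr[(\one\otimes\sigma_j)Q]$ and $T_{ij}=\Tr[(\sigma_i\otimes\sigma_j)Q]$. Let
\[
\mathcal T=\{T\in\RR^{3\times3}:\ \norm T\le1,\ \ \norm T_{\mathrm{HS}}^2-2\det T\le1\}.
\]
The diagonal matrices in $\mathcal T$ form the elliptope, which appears in the study of qubit temporal correlations by Zhao et al.\ \cite{ZPT18}.

\begin{proposition}\label{prop:qubit}
The pure-input stotes in $\bQ(2{:}2)$ are exactly the triples $(a,b,T)$ with $\norm a=1$, $T\in\mathcal T$ and $b=T^Ta$. Hence the operator \eqref{eq:pauli} lies in $\bQ(2{:}2)^*$ if and only if
\[
k+\Tr[C^TT]\ge\norm{\alpha+T\beta}\quad\text{for all }T\in\mathcal T .
\]
\end{proposition}

\begin{proof}
Both sets of triples are invariant under rotations of the input, so take $\psi=\ket0$ and $a=(0,0,1)$. Put $v_j=V\ket j$. By \eqref{eq:pairing}, every stote has $\norm T\le1$, the third row of $T$ is $b$, and
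\[
z_j:=T_{1j}+iT_{2j}=\ip{v_1}{(\sigma_j-b_j)v_0}.
\]
The vectors $(\sigma_j-b_j)v_0$ are orthogonal to $v_0$. Their Gram matrix is $\Sigma=\one-bb^T+i\Omega$, where $\Omega_{jk}=\sum_l\varepsilon_{jkl}b_l$ and $\varepsilon_{jkl}$ is the Levi-Civita symbol.

Suppose that $\norm b<1$. Then $\Sigma^{-1}=(\one-i\Omega)/(1-\norm b^2)$. Since the environment can be enlarged, a unit vector $v_1\perp v_0$ with prescribed $z$ exists if and only if $z^T\Sigma^{-1}\bar z\le1$. This inequality reads $\norm z^2-2\det T\le1-\norm b^2$, which is the cubic condition in $\mathcal T$.

The case $\norm b=1$ follows because both sets are closed and are preserved by $(b,T)\mapsto(\lambda b,\lambda T)$ for $0\le\lambda\le1$. For stotes, compose with a depolarizing channel. For $T\in\mathcal T$, we have $3|\det T|\le\norm T_{\mathrm{HS}}^2$, so $\lambda^2\norm T_{\mathrm{HS}}^2-2\lambda^3\det T$ is nondecreasing on $[0,1]$. Minimizing $\Tr[KQ]$ over $a$ gives the description of the dual cone.
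\end{proof}

\end{document}
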